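\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\Loss}{\mathcal{L}_M}
\newcommand{\Cperm}{\mathbb{C}_{\mathrm{Perm}}}
\newcommand{\Cwork}{\mathbb{C}_{\mathrm{Work}}}
\newcommand{\Cds}{\mathbb{C}_{\mathrm{DS}}}
\newcommand{\xh}{\widehat{x}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\bf\LARGE Permutation-based Crowd Labeling: Exact Rates\\[4pt]
in Linear Time, and Robustness without a Model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
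\end{center}

\begin{abstract}
The permutation-based model for crowd labeling assumes only that workers can
be ordered by ability and questions by difficulty. Its known guarantees lose
logarithmic factors in the number of questions, and so become vacuous when
each question receives a bounded number $r$ of answers. We show that a
weighted majority vote, computable in linear time, has difficulty-weighted
risk $O(1/r)$ for every $r\ge1$. This matches the Dawid--Skene lower bound up
to a universal constant. When only the workers are ordered, we show that the
minimax rate is exactly $\sqrt{\log(2r)}/r$, again attained in linear time.
We then give a semidefinite program whose guarantee needs no ordering at all:
the signal in the questions that it mislabels is, in operator norm, at most a
constant multiple of the noise. This one estimator is optimal up to a factor
$\log(2r)$ for any fixed number of choices, for asymmetric errors, on fixed
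expander designs, on every balanced design with randomly placed workers, and
under adversarial corruption.
\end{abstract}

\section{Introduction}

Crowdsourced labels are cheap but noisy, and the usual remedy is to put each
question to several workers. The cost of a labeling job is governed by the
number $r$ of answers bought per question. In the Dawid--Skene
model~\cite{DS}, where a worker is equally accurate on all questions, fast
algorithms reach any target accuracy with a value of $r$ that does not depend
on the number $d$ of questions~\cite{KOS}.

Real questions vary in difficulty. Shah, Balakrishnan and
Wainwright~\cite{SBW} therefore proposed the permutation-based model, in which
accuracy is an arbitrary monotone function of an unknown ranking of the
workers and an unknown ranking of the questions. For a loss that weights each
question by the information available about it, they proved a lower bound of
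order $1/r$, valid already under the Dawid--Skene model. They also proved an
upper bound of order $(\log d)^2/r$, for a least squares estimator with no
known efficient implementation. Their efficient estimator achieves
$(\log d)/\sqrt r$.

They asked what efficient estimators can achieve, whether the logarithms are
needed, and whether the theory extends to fixed designs, to more than two
choices and to asymmetric errors. Pilliat~\cite{Pil} answered the first
question up to logarithmic factors. In practice, however, $r$ is a small
constant while $d$ is large, and in this regime the logarithms decide whether
a bound says anything at all.

This paper makes three contributions.
\begin{itemize}
\item We give an estimator, the \emph{sieve}, that runs in linear time and has
risk $O(1/r)$ over the whole permutation-based class. Thus, up to constants,
the richer model costs nothing in worst-case risk or in computation.
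\item We show that if only the workers are ordered, which is the class studied
in~\cite{Pil}, then the minimax rate is exactly $\sqrt{\log(2r)}/r$. A variant
of the sieve attains it in linear time.
\item We give a convex estimator that assumes only that no wrong answer is more
likely than the correct one. It covers the three extensions listed above at
the price of a factor $\log(2r)$, and it tolerates adversaries.
\end{itemize}

Section~\ref{SecModel} describes the setting and earlier work.
Section~\ref{SecMain} states the results, and Section~\ref{SecProofs} proves
them. Section~\ref{SecDisc} records what remains open.

\section{Background and model formulation}\label{SecModel}

We use the model and the loss of~\cite{SBW}. A more general setting is
introduced in Section~\ref{SecConvex}.

\subsection{Observation model}

There are $n$ workers and $d$ questions, with true labels
$x^*\in\{-1,1\}^d$. Worker $i$ is asked question $j$ with a known probability
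$p$, and then answers correctly with an unknown probability
$Q^*_{ij}\ge\frac12$. It is convenient to work with the margins
$M_{ij}:=2Q^*_{ij}-1\in[0,1]$. We observe a matrix $Y$ with independent
entries, where
\[
\P(Y_{ij}=\pm x^*_j)=\frac{p(1\pm M_{ij})}{2},\qquad \P(Y_{ij}=0)=1-p .
\]
Each question receives $r:=np$ answers on average. As in~\cite{SBW}, we assume
throughout that
\[
r\ge1\qquad\text{and}\qquad d\ge n .
\]

We consider three classes $\Cds\subset\Cperm\subset\Cwork$ of matrices in
$[0,1]^{n\times d}$. A matrix lies in $\Cwork$ if some ordering of the workers
makes every column non-increasing. It lies in the permutation-based class
$\Cperm$ if, in addition, some ordering of the questions makes every row
non-increasing. The estimator knows neither ordering. The Dawid--Skene class
$\Cds$ consists of the matrices with identical columns.

\subsection{Evaluating estimators}

Let $M_j$ be column $j$ of $M$. The $Q^*$-loss of~\cite{SBW} is
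\[
\Loss(\xh):=\frac1{nd}\sum_{j=1}^d\|M_j\|_2^2\,\ind{\xh_j\ne x^*_j}\in[0,1].
\]
Under the Dawid--Skene model, it is the fraction of mislabeled questions
multiplied by the collective intelligence $\|M_1\|_2^2/n$. By
\cite[Theorem 1(b)]{SBW}, every estimator has worst-case risk at least $c/r$
over $\Cds$. The worst-case risk of majority voting is at least $c/\sqrt r$
\cite[Appendix]{SBW}.

The letters $c$ and $C$ denote positive universal constants that may change
from line to line. For a matrix, $\|\cdot\|_*$ is the nuclear norm, while
$\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the sum and the maximum of the
absolute entries. Inequalities between vectors or matrices, and the product
$\circ$, are entrywise.

\subsection{Related work}

Sharp error bounds are known for the Dawid--Skene model and for parametric
extensions of it~\cite{KOS,ZCZJ,GLZ,KO}. For label recovery under
permutation-based models, the closest work is that of Pilliat~\cite{Pil},
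whose polynomial-time procedure is optimal over $\Cwork$ up to logarithmic
factors, for binary labels and a random design. Ranking the workers when the
labels are known is a different problem; see~\cite{PCV}. Adversarial workers
are studied under other models in~\cite{SVC,MO}. The first of these papers
also combines nuclear norm duality with the concentration of sparse random
matrices. The distinction between worst-case and average-case fixed designs
comes from work on pairwise comparisons~\cite{PMMWC}.

Several of our ingredients have a history. Removing workers who disagree with
the aggregate is an old idea~\cite{DekS}, and leave-one-out agreement scores
appear in~\cite{KOS}. Our elimination schedule, and one counting step in its
analysis, follow median elimination~\cite{EMM}. Step~2 of the sieve is a
multiscale version of the windowing step of the WAN estimator in~\cite{SBW}.
Geometric blocks for monotone vectors go back to Birg\'e~\cite{Bir}, and the
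factor $\sqrt{\log(2r)}$ has a counterpart in testing over the monotone
cone~\cite{WWG}. Our convex program uses the lifting idea of disjunctive
programming~\cite{Bal}. Its tolerance of helpful adversaries is of the kind
studied in~\cite{FK}.

\section{Main results}\label{SecMain}

\subsection{The sieve: the minimax rate in linear time}

Set $T:=\lfloor\log_8r\rfloor$ and $L:=T+1$, and let
$m_t:=\lceil n/8^t\rceil$ for $0\le t\le T$. Ties are broken by any fixed
rule.

\begin{itemize}
\item \textbf{Step 0 (splitting).} Put each question into one of three folds
$F_1,F_2,F_3$, independently and uniformly. Independently put each question of
$F_1$ into batch $\mathcal B_t$ with probability $2^{-t-1}$, for $t=0,1,\dots$.

\item \textbf{Step 1 (sieving).} Let $A_0=[n]$. For $t=0,\dots,T-1$, give each
worker $i\in A_t$ the score
\[
s_i:=\sum_{j\in\mathcal B_t}Y_{ij}\,
\psi_t\Big(\sum_{i'\in A_t\setminus\{i\}}Y_{i'j}\Big),
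\]
where $\psi_t(v)$ is $v/(4\sqrt{m_tp})$ clipped to $[-1,1]$. Let $A_{t+1}$
consist of the $m_{t+1}$ workers with the highest scores. Summarize each
question $j\notin F_1$ by the vector $Z_j\in\R^L$ with entries
\[
Z_{tj}:=\frac1{\sqrt{m_tp}}\sum_{i\in A_t}Y_{ij},\qquad 0\le t\le T .
\]

\item \textbf{Step 2 (weighting).} Let
$\mathcal V:=\{a/\sqrt L: a\in\mathbb Z_{\ge0}^L,\ \|a\|_2\le2\sqrt L\}$ and
$k_*:=\lceil2\log_2L\rceil$. For $0\le k<k_*$, let $v_k\in\mathcal V$ maximize
\[
N_k(v):=\big|\{j\in F_2:|\ip{v}{Z_j}|\ge2^{k-1}\}\big| .
\]
Set $w:=(1,\frac12,\dots,\frac1L)+\sum_{k<k_*}v_k/(k+1)^2$.

\item \textbf{Step 3 (voting).} Output $\xh_j:=\sign\ip{w}{Z_j}$ for
$j\in F_3$.
\end{itemize}
The other two folds are labeled by rotating the roles of $F_1,F_2,F_3$. Within
each fold the output is a weighted majority vote, with one non-negative weight
per worker.

\begin{theorem}\label{ThmSieve}
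For every $M\in\Cperm$ and every $x^*\in\{-1,1\}^d$, the sieve satisfies
\[
\E\,\Loss(\xh)\le\frac Cr .
\]
It uses $O(rd)$ arithmetic operations in expectation.
\end{theorem}

The proof is in Section~\ref{SecPfSieve}. The risk matches the Dawid--Skene
lower bound, and the running time is of the order of the number of answers. In
particular, $O(1/\alpha)$ answers per question suffice for risk $\alpha$,
whatever the values of $n$ and $d$.

An argument that only compares operator norms cannot give this result. Consider
$M_{ij}=\ind{ij\le nd/r}$. The Schur test with weights $i^{-1/2}$ and
$j^{-1/2}$ gives $\op{pM}\le2\sqrt{pd}$, which is the size of the noise. Yet
$\fro M^2/(nd)$ is of order $\log(2r)/r$, so for large $r$ most of this signal
must be recovered.

The sieve uses a different consequence of monotonicity. Call the squared norm
of a row of $M$ the \emph{energy} of that worker. The inner product of row $i$
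with the sum of the other rows is at least the total energy of all workers
ranked below $i$. Hence, among $m$ workers, worker $i$ is likely to survive as
soon as the energy below $i$ is a large multiple of $\sqrt{md}/p$. Apart from
what its own majority vote captures, a round therefore wastes energy of order
$\sqrt{md}/p$. These amounts decay geometrically over the rounds.

\subsection{When only the workers are ordered}

Only Step~2 relies on the ordering of the questions. For the class $\Cwork$ we
replace Steps~2 and~3 by the rule
\begin{equation}\label{EqQuad}
\xh_j:=\sign\Big(\sum_{t=0}^TZ_{tj}|Z_{tj}|\Big),\qquad j\in F_3 .
\end{equation}

\begin{theorem}\label{ThmWork}
(a) For every $M\in\Cwork$ and every $x^*$, the linear-time
estimator~\eqref{EqQuad} satisfies
\[
\E\,\Loss(\xh)\le C\,\frac{\sqrt{\log(2r)}}{r}.
\]
(b) Every estimator, even one that knows the ordering of the workers, satisfies
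\[
\sup_{M\in\Cwork}\ \sup_{x^*}\ \E\,\Loss(\xh)\ge c\,\frac{\sqrt{\log(2r)}}{r}.
\]
\end{theorem}

See Sections~\ref{SecPfWorkA} and~\ref{SecPfWorkB} for the proof. The two
theorems together show that ordering the questions is worth exactly a factor
of order $\sqrt{\log(2r)}$.

\subsection{A convex estimator that needs no model}\label{SecConvex}

We now allow $K\ge2$ choices, identified with $\mathbb Z_K$. A random or fixed
design specifies who is asked what, and the answers are independent given the
design. We call $M\in[0,1]^{n\times d}$ a \emph{margin matrix} if, when worker
$i$ is asked question $j$,
\[
\P(\text{the answer is }x^*_j)-\P(\text{the answer is }y)\ge M_{ij}
\qquad\text{for every }y\ne x_j^* .
\]
Nothing else is assumed about the wrong answers, and the loss $\Loss$ is
defined as before. Since this is an inequality, structure is only ever required
of a lower bound on the true margins.

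Let $Y^y\in\{0,1\}^{n\times d}$ indicate the cells that contain the answer $y$.
For a threshold $\tau>0$ and a matrix $H$, define
\[
\delta_\tau(H):=\min\{\|R\|_1: H+E+R\ge0,\ \op E\le\tau\}.
\]
This convex function measures how far $H$ is from being non-negative, once
noise of size $\tau$ has been removed. A \emph{fractional labeling} $\pi$
assigns a probability vector $(\pi_{yj})_{y\in\mathbb Z_K}$ to each question
$j$. For each non-zero $s\in\mathbb Z_K$, place $K$ blocks side by side to form
\[
H_s(\pi):=\big[(Y^y-Y^{y+s})\diag(\pi_{y1},\dots,\pi_{yd})\big]_{y\in\mathbb Z_K}
\in\R^{n\times Kd}.
\]
This matrix is linear in $\pi$, and its mean is non-negative at the true
labeling. The \emph{convex estimator} is
\begin{equation}\label{EqSDP}
\widehat\pi\in\arg\min_\pi\sum_{s\ne0}\delta_\tau(H_s(\pi)),\qquad
\xh_j\in\arg\max_y\widehat\pi_{yj}.
\end{equation}
The minimization is a semidefinite program of polynomial size. We write
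$U:=\{j:\xh_j\ne x^*_j\}$, and a subscript $U$ restricts a matrix to these
columns.

\subsubsection{Guarantees without any ordering}

Let $D_s$ be the $n\times d$ matrix whose column $j$ is column $j$ of
$Y^{x^*_j}-Y^{x^*_j+s}$. The basic guarantee is deterministic.

\begin{theorem}\label{ThmConvex}
Let $B$ be any non-negative $n\times d$ matrix, and set
$\eta:=\sum_{s\ne0}\delta_\tau(D_s-B)$. Then every non-negative matrix $X$ that
vanishes outside the columns $U$ satisfies
\[
\ip BX\le3(K-1)\,\tau\,\|X\|_*+3\eta\,\|X\|_\infty .
\]
In particular, if $\eta=0$ then $\op{B_U}\le3(K-1)\tau$.
\end{theorem}

The proof is in Section~\ref{SecPfConvex}. From now on we take
$\tau=C_0\sqrt{rd/n}$, for a sufficiently large universal constant $C_0$.

\begin{corollary}\label{CorFree}
Under the random design with $pd\ge\log d$, any margin matrix $M$ satisfies
$\op{M_U}^2\le CK^2d/p$ with probability at least $1-CK/d$.
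\end{corollary}

See Section~\ref{SecPfCor} for the proof. To interpret the bound, suppose that
a set $S$ of workers has margin at least $\gamma$ on a set $J$ of questions.
Since $\gamma^2|S||J\cap U|\le\op{M_U}^2$, at most $CK^2d/(p\gamma^2|S|)$
questions of $J$ are mislabeled. This holds for all such pairs $(S,J)$ at once,
however they overlap.

\subsubsection{Guarantees for fixed designs, asymmetric errors and adversaries}

We say that $M$ \emph{has $g$ worker orderings} if its columns can be divided
into $g$ unknown groups, each of which forms a matrix in $\Cwork$ under its own
ordering. The permutation-based model has $g=1$. Its two-coin version has
$g=2$: sensitivities and specificities are at least $\frac12$, may rank the
workers differently, and the groups are the two true classes.

A fixed design is a matrix $G\in\{0,1\}^{n\times d}$. We call it
\emph{balanced} if each question has exactly $r$ workers, each worker has at
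most $2rd/n$ questions, and $rd/n\ge\log d$. We continue to write $p=r/n$.

Finally, we allow an adversary who sees $x^*$ and all the answers. It may turn
any number of wrong answers into correct ones. It may then change, insert or
delete up to $\varepsilon rd$ answers arbitrarily.

\begin{theorem}\label{ThmRobust}
For any margin matrix $M$ with $g$ worker orderings, any $x^*$ and any such
adversary, the convex estimator satisfies
\[
\E\,\Loss(\xh)\le C\Big\{g\log(2r)\Big(\frac{K^2}r+\lambda^2\Big)+K\varepsilon\Big\}
\]
in each of the following cases:
\begin{itemize}
\item[(a)] the design is random, and $\lambda:=0$;
\item[(b)] the design is any balanced $G$, the workers are matched to its rows
uniformly at random, and $\lambda:=0$;
\item[(c)] the design is any balanced $G$, and
$\lambda:=\op{G-p\mathbf 1\mathbf 1^T}/(p\sqrt{nd})$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{SecPfRobust}. The estimator does not know $g$,
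$\lambda$ or $\varepsilon$. Case~(b) needs no expansion, nor even connectivity.
In case~(c), a biregular Ramanujan design has $\lambda^2\le4/r$.

None of the three terms can be dropped, even when $K=2$ and $g=1$.
\begin{itemize}
\item If all margins equal $c/\sqrt r$, each label is missed with constant
probability. The risk is then of order $1/r$ on each of these designs.
\item In case~(a), let $\lfloor\varepsilon n/4\rfloor$ workers be perfect and
let the rest guess. With probability at least $3/4$ the adversary can delete
every informative answer, so the risk is at least
$\frac38\lfloor\varepsilon n/4\rfloor/n$.
\item Divide the workers and the questions into $N\ge2$ equal parts, and let
$G$ omit the diagonal blocks, so that $\lambda=1/(N-1)$. If $M$ is the
indicator of one diagonal block, the data do not depend on $x^*$. The risk is
then at least $1/(2N^2)\ge\lambda^2/8$.
\end{itemize}

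\section{Proofs}\label{SecProofs}

We begin with an identity that is used twice. Call a random variable an
\emph{answer with bias $\mu$} if it equals $\pm1$ with probabilities
$p(1\pm\mu)/2$, and equals zero otherwise. Let $V$ be a sum of independent
answers with biases $\theta\mu_1,\theta\mu_2,\dots$, where $\theta\in[0,1]$,
and let $V_{-i}$ omit term $i$. The expectation $\E f(V)$ is affine in each
bias, so
\begin{equation}\label{EqDeriv}
\frac{\partial}{\partial\theta}\E f(V)
=\sum_i\frac{p\mu_i}2\,\E\big[f(V_{-i}+1)-f(V_{-i}-1)\big].
\end{equation}
If $f$ is odd, then $\E f(V)=0$ at $\theta=0$.

\subsection{Proof of Theorem~\ref{ThmSieve}: The sieve}\label{SecPfSieve}

The three folds play symmetric roles, so it suffices to show that
\begin{equation}\label{EqGoal}
\E\sum_{j\in F_3}p\|M_j\|_2^2\,\ind{\xh_j\ne x^*_j}\le Cd .
\end{equation}
The definitions of $T$ and $m_t$ give
\begin{equation}\label{EqSizes}
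n8^{-t}\le m_t\le2n8^{-t},\qquad m_{t+1}\ge m_t/8,\qquad
m_tp\ge8^{T-t},\qquad m_Tp\le9 .
\end{equation}
Let $\mathcal S$ denote the information used in Step~1, namely the fold $F_1$,
its batches and its answers. Define $\xi_j\in\R^L$ by
\[
\xi_{tj}:=\sqrt{p/m_t}\sum_{i\in A_t}M_{ij}.
\]
Given $\mathcal S$, the vectors $Z_j$ for $j\notin F_1$ are independent, with
means $x^*_j\xi_j$.

We use three lemmas. The first, which is the main one, bounds the signal that
the sieve throws away.

\begin{lemma}\label{LemSieve}
Let $M\in\Cwork$. There are non-negative $\mathcal S$-measurable variables
$\Delta_{tj}$ such that, for every $j$,
\begin{equation}\label{EqDecomp}
p\|M_j\|_2^2\le10+512\|\xi_j\|_2^2+\sum_{t<T}\Delta_{tj},
\end{equation}
and, for every $t<T$,
\begin{equation}\label{EqWaste}
\E\sum_{j\notin F_1}\frac{\Delta_{tj}}{1+\xi_{tj}}\le C2^{-t}\sqrt{nd}.
\end{equation}
\end{lemma}

For $v\in\R^L$ we have $\ip v{Z_j}=\sum_ia_i(v)Y_{ij}$, where
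$a_i(v):=\sum_tv_t\ind{i\in A_t}/\sqrt{m_tp}$.

\begin{lemma}\label{LemMoment}
For every $v\in\R^L$ and $j\notin F_1$,
\[
p\sum_ia_i(v)^2\le3\|v\|_2^2\qquad\text{and}\qquad
\E\big[\ip v{Z_j-x^*_j\xi_j}^4\mid\mathcal S\big]\le C\|v\|_2^4 .
\]
\end{lemma}

\begin{lemma}\label{LemTune}
Let $M\in\Cperm$ and $k<k_*$. The set
$I_k:=\{j\notin F_1:\|\xi_j\|_2\ge2^k,\ \ip{v_k}{\xi_j}<2^{k-2}\}$ satisfies
$\E|I_k|\le C(16^{-k}d+L)$.
\end{lemma}

Condition on $\mathcal S$, on $F_2$ and on the answers to $F_2$. This fixes
$w$, and $\|w\|_2\le5$. By Lemma~\ref{LemMoment} and Markov's inequality, a
question $j\in F_3$ is mislabeled with probability at most $Cq_j$, where
\[
q_j:=(1+\ip w{\xi_j})^{-4}.
\]
We multiply~\eqref{EqDecomp} by $q_j$, sum over $j\notin F_1$ and take
expectations. The constant term contributes at most $10d$.

For the last term, $\ip w{\xi_j}\ge\xi_{tj}/(t+1)$ gives
$q_j\le(t+1)/(1+\xi_{tj})$. By~\eqref{EqWaste}, its contribution is at most
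$C\sum_t(t+1)2^{-t}\sqrt{nd}\le Cd$.

For the middle term, we have $\|\xi_j\|_2^2q_j\le C$ in each of three cases.
\begin{itemize}
\item If $\|\xi_j\|_2<1$, this is immediate.
\item If $\|\xi_j\|_2\ge2^{k_*}$, then $\|\xi_j\|_2\ge L^2$, and so
$\ip w{\xi_j}\ge\|\xi_j\|_2/L\ge\|\xi_j\|_2^{1/2}$.
\item If $2^k\le\|\xi_j\|_2<2^{k+1}$ with $k<k_*$ and $j\notin I_k$, then
$\ip w{\xi_j}\ge2^{k-2}/(k+1)^2$. Hence $\|\xi_j\|_2^2q_j\le C(k+1)^84^{-k}$.
\end{itemize}
By Lemma~\ref{LemTune}, the remaining questions contribute at most
\[
C\sum_{k<k_*}4^{k+1}\,\E|I_k|\le C(d+L^5)\le Cd,
\]
because $L^5\le Cr\le Cd$. This proves~\eqref{EqGoal}.

It remains to bound the running time. With linear-time selection, Steps~0, 1
and~3 take time linear in $n+dL$ plus the number of answers. Each integer
vector in the definition of $\mathcal V$ has $\ell_1$-norm at most $2L$, so
\begin{equation}\label{EqNet}
|\mathcal V|\le\binom{3L}L\le7^L .
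\end{equation}
Step~2 therefore takes $O(dL7^L)=O(d8^T)=O(rd)$ operations. \qed

\subsubsection{Proof of Lemma~\ref{LemSieve}}

Fix $t<T$, and write $m=m_t\ge8$, $\psi=\psi_t$ and $\sigma=\sqrt{mp}\ge1$.
Number the workers of $A_t$ as $1,\dots,m$ from best to worst. Define
\[
\bar M_j:=\frac1m\sum_{i=1}^mM_{ij},\qquad
\Gamma_{ij}:=(M_{ij}-16\bar M_j)_+,\qquad
\widetilde\Gamma_{ij}:=\min\{\Gamma_{ij},\Gamma_{2j}\},
\]
and set
\[
\Delta_{tj}:=2p\sum_{i\in A_t\setminus A_{t+1}}\widetilde\Gamma_{ij}^2 .
\]
Call $i$ a \emph{leader} if $i\le m/16$. Monotonicity gives
$M_{ij}\le m\bar M_j/i$, so $\Gamma_{ij}=0$ unless $i$ is a leader.

\paragraph{Step 1: The decomposition.}
For $i\ge2$ we have $M_{ij}^2\le512\bar M_j^2+2\widetilde\Gamma_{ij}^2$. For
$i=1$ the same bound holds after adding $M_{1j}^2-M_{2j}^2$ to the right side.
If worker~$1$ is discarded, this extra term is at most
$\max_{i\in A_t}M_{ij}^2-\max_{i\in A_{t+1}}M_{ij}^2$. Since
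$pm\bar M_j^2=\xi_{tj}^2$, we obtain
\[
p\sum_{i\in A_t\setminus A_{t+1}}M_{ij}^2\le512\,\xi_{tj}^2+\Delta_{tj}
+\Big(\max_{i\in A_t}M_{ij}^2-\max_{i\in A_{t+1}}M_{ij}^2\Big).
\]
On summing over $t$, the brackets telescope to at most $1$. The workers in
$A_T$ contribute at most $pm_T\le9$. This proves~\eqref{EqDecomp}.

\paragraph{Step 2: The mean of a clipped vote.}
Let $V$ be a sum of at most $m$ independent answers with non-negative biases,
and let $\nu=\E V$. We claim that
\begin{equation}\label{EqClip}
\E\psi(V)\ge\tfrac3{16}\min\{1,\nu/\sigma\}.
\end{equation}
Multiply all biases by $\theta$ and apply~\eqref{EqDeriv}. The derivative is
non-negative because $\psi$ is non-decreasing. When $\theta\nu\le\sigma$, each
$V_{-i}$ has mean in $[0,\sigma]$ and variance at most $\sigma^2$. Thus
$|V_{-i}|\le3\sigma$ with probability at least $3/4$, and on this event
$\psi(V_{-i}+1)-\psi(V_{-i}-1)=1/(2\sigma)$. For such $\theta$ the derivative
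is at least $3\nu/(16\sigma)$. Integrating gives~\eqref{EqClip}.

\paragraph{Step 3: Comparing two scores.}
Condition on $\mathcal B_0,\dots,\mathcal B_{t-1}$ and their answers. This
fixes $A_t$. Let $J\supseteq[d]\setminus F_1$ be the set of questions in none
of these batches. The answers to $J$ keep their original law, and each $j\in J$
lies in $\mathcal B_t$ independently, with a common probability
$\phi\ge2^{-t}/6$. Define
\[
e_i:=\sum_{j\in J}\frac{\widetilde\Gamma_{ij}^2}{1+\xi_{tj}},\qquad
E_i:=\sum_{l\ge i}e_l .
\]

Fix a leader $i$ and a non-leader $i'$. Then
$s_i-s_{i'}=\sum_{j\in J}\ind{j\in\mathcal B_t}X_j$, where
\[
X_j:=Y_{ij}\,\psi(V+Y_{i'j})-Y_{i'j}\,\psi(V+Y_{ij}),\qquad
V:=\sum_{l\in A_t\setminus\{i,i'\}}Y_{lj}.
\]
The variable $X_j$ is unchanged when column $j$ is negated, so we may take
$x^*_j=1$. Let $Y^\circ$ be an independent answer with zero bias, and put
$\alpha:=\E\psi(V+Y^\circ)$ and $\beta:=\frac12\E[\psi(V+1)-\psi(V-1)]$. Then
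$\E\psi(V+Y_{ij})=\alpha+\beta pM_{ij}$, and likewise for $i'$. The terms in
$\beta$ cancel, leaving
\[
\E X_j=p\,\alpha\,(M_{ij}-M_{i'j}).
\]
Since $M_{i'j}\le\min\{M_{ij},16\bar M_j\}$, we have
$M_{ij}-M_{i'j}\ge\Gamma_{ij}$. Also $\E V/\sigma\le\xi_{tj}$ and
$\Gamma_{i'j}=0$, so~\eqref{EqClip} gives
\[
\alpha\ge\frac3{16}\,\frac{\E V/\sigma}{1+\xi_{tj}}
\ge\frac3{16}\,\frac{\sqrt{p/m}}{1+\xi_{tj}}\sum_{l\ne i}\Gamma_{lj}.
\]
Because $\Gamma_{lj}$ is non-increasing in $l$,
\begin{equation}\label{EqKey}
\Gamma_{ij}\sum_{l\ne i}\Gamma_{lj}\ge\frac12\sum_{l\ge i}\widetilde\Gamma_{lj}^2 .
\end{equation}
Indeed, for $i\ge2$ the left side is at least
$\Gamma_{ij}\Gamma_{1j}+\sum_{l>i}\Gamma_{lj}^2\ge\sum_{l\ge i}\Gamma_{lj}^2$.
For $i=1$ it is at least $\sum_{l\ge2}\Gamma_{lj}^2$, and
$\widetilde\Gamma_{1j}=\Gamma_{2j}$.

Combining these bounds yields
$\E(s_i-s_{i'})\ge\frac3{32}\phi\,p^{3/2}m^{-1/2}E_i$. The summands of
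$s_i-s_{i'}$ are independent and $\E X_j^2\le4p$, so its variance is at most
$4\phi pd$. By Chebyshev's inequality, whenever $E_i>0$,
\begin{equation}\label{EqCheb}
\P(s_{i'}\ge s_i)\le\frac{C\,md}{\phi\,p^2E_i^2}.
\end{equation}

\paragraph{Step 4: Summing over the leaders.}
If the leader $i$ is discarded, at least $m/8$ workers score at least $s_i$,
and at least $m/16$ of them are not leaders. Apply Markov's inequality to the
number of such non-leaders. With~\eqref{EqCheb}, this gives
\[
\P(i\notin A_{t+1})\le\min\{1,h^2/E_i^2\},\qquad
h:=\frac Cp\sqrt{\frac{md}\phi}.
\]
We have $e_i=E_i-E_{i+1}$, and $e_i=0$ for non-leaders. Since
$u\mapsto\min\{1,h^2/u^2\}$ is non-increasing,
\[
\E\sum_{j\in J}\frac{\Delta_{tj}}{1+\xi_{tj}}
=2p\sum_ie_i\,\P(i\notin A_{t+1})
\le2p\int_0^\infty\min\{1,h^2/u^2\}\,\mathrm du=4ph .
\]
Finally $m/\phi\le12\,n4^{-t}$, which proves~\eqref{EqWaste}. \qed

\subsubsection{Proof of Lemma~\ref{LemMoment}}

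The sets $A_t$ are nested, so~\eqref{EqSizes} gives
\[
p\sum_ia_i(v)^2=\sum_{s,t}v_sv_t\frac{m_{\max\{s,t\}}}{\sqrt{m_sm_t}}
\le\sqrt2\sum_{s,t}|v_s||v_t|\,8^{-|s-t|/2}\le3\|v\|_2^2 .
\]
By Cauchy--Schwarz, $a_i(v)^2\le\|v\|_2^2\sum_t(m_tp)^{-1}\le2\|v\|_2^2$. Each
$Y_{ij}$ has variance at most $p$ and fourth central moment at most $4p$. The
fourth moment in the lemma is therefore at most
$3(p\sum_ia_i(v)^2)^2+4p\sum_ia_i(v)^4\le C\|v\|_2^4$. \qed

\subsubsection{Proof of Lemma~\ref{LemTune}}

Condition on $\mathcal S$. Each question outside $F_1$ then lies in $F_2$
independently with probability $\frac12$. List these questions from easiest to
hardest. Along this list the vectors $\xi_j$ are entrywise non-increasing.
Hence the sets
\[
J:=\{j\notin F_1:\|\xi_j\|_2\ge2^k\},\qquad
P(v):=\{j\notin F_1:\ip v{\xi_j}\ge2^{k-2}\}\quad(v\in\mathcal V)
\]
are initial segments of the list. Write $I(v):=J\setminus P(v)$, so that
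$I_k=I(v_k)$.

We may assume that $J$ is non-empty. Let $j_0$ be its last element, and let
$u=\xi_{j_0}/\|\xi_{j_0}\|_2$. The vector
$v^\circ:=\lceil\sqrt L\,u\rceil/\sqrt L$ lies in $\mathcal V$ and dominates
$u$. Thus $\ip{v^\circ}{\xi_j}\ge2^k$ for all $j\in J$.

Let $W(v)$ count the questions $j\in F_2$ with
$|\ip v{Z_j-x^*_j\xi_j}|\ge2^{k-2}$. Then
\[
|F_2\cap J|-W(v^\circ)\le N_k(v^\circ)\le N_k(v_k)\le|F_2\cap P(v_k)|+W(v_k).
\]
Initial segments are nested, so either $I_k$ is empty or $P(v_k)\subset J$. In
both cases $|F_2\cap I_k|\le2\max_vW(v)$, and consequently
\begin{equation}\label{EqIk}
\tfrac14|I_k|\le2\max_{v\in\mathcal V}W(v)
+\max_{v\in\mathcal V}\big\{\tfrac14|I(v)|-|F_2\cap I(v)|\big\}.
\end{equation}
For fixed $v$, the count $W(v)$ is a sum of independent indicators, with mean
at most $C16^{-k}d$ by Lemma~\ref{LemMoment}. So
$\E e^{W(v)}\le\exp(C16^{-k}d)$. Moreover,
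\[
\E\exp\big(\tfrac14|I(v)|-|F_2\cap I(v)|\big)
=\Big(\frac{e^{1/4}(1+e^{-1})}2\Big)^{|I(v)|}\le1 .
\]
Apply the inequality $\E\max_vR_v\le\log\sum_v\E e^{R_v}$ to both maxima
in~\eqref{EqIk}. Together with~\eqref{EqNet}, this proves the lemma. \qed

\subsection{Proof of Theorem~\ref{ThmWork}(a): Upper bound}\label{SecPfWorkA}

Condition on $\mathcal S$ and on the folds, and fix $j\in F_3$. We drop the
index $j$ and take $x^*_j=1$. Write $f(z)=z|z|$, $S=\sum_tf(Z_t)$ and
$u_t=(m_tp)^{-1/2}\le1$. Let $Z_t^{(i)}$ and $S^{(i)}$ be the values obtained
by setting $Y_i=0$.

\paragraph{The mean.}
For $u>0$,
\[
f(z+u)-f(z-u)=2\int_{z-u}^{z+u}|y|\,\mathrm dy\ge\max\{4u|z|,2u^2\}\ge u(|z|+u).
\]
If all biases are multiplied by $\theta$, then
$\E|Z_t^{(i)}|+u_t\ge\E Z_t=\theta\xi_t$. By~\eqref{EqDeriv}, the derivative of
$\E f(Z_t)$ is at least
$\frac12\sum_{i\in A_t}pM_iu_t\,\theta\xi_t=\frac12\theta\xi_t^2$. Integrating
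and summing over $t$ gives $\E S\ge\|\xi\|_2^2/4$.

\paragraph{The variance.}
We have $|S-S^{(i)}|\le|Y_i|\sum_{t:\,i\in A_t}u_t(2|Z_t^{(i)}|+1)$. The
variable $2|Z_t^{(i)}|+1$ is independent of $Y_i$, and its $L^2$-norm is at
most $v_t:=3(1+\xi_t)$. Minkowski's inequality gives
$\E(S-S^{(i)})^2\le p\,a_i(v)^2$. By the Efron--Stein
inequality~\cite[Theorem 3.1]{BLM} and Lemma~\ref{LemMoment},
\[
\operatorname{Var}S\le\sum_i\E(S-S^{(i)})^2\le C(L+\|\xi\|_2^2).
\]

By Chebyshev's inequality, the error probability is at most
$q:=\min\{1,\,C(L+\|\xi\|_2^2)/\|\xi\|_2^4\}$. Separating the cases
$\|\xi\|_2^2\le\sqrt L$ and $\|\xi\|_2^2>\sqrt L$ shows that
$(1+\|\xi\|_2^2)\,q\le C\sqrt L$. In particular $q\le C\sqrt L/(1+\xi_t)$ for
every $t$. Lemma~\ref{LemSieve} now bounds the left side of~\eqref{EqGoal} by
$C\sqrt L\,(d+\sqrt{nd})$. Since $L\le C\log(2r)$, the claim follows. \qed

\subsection{Proof of Theorem~\ref{ThmWork}(b): Lower bound}\label{SecPfWorkB}

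Let $k:=\max\{1,\lfloor\sqrt{\log_{16}r}\rfloor\}$ and $n_0:=\lceil1/p\rceil$,
so that $1\le pn_0\le2$. For $a=0,\dots,k-1$, draw $t_a$ independently and
uniformly from $\{2ak,\dots,2ak+k-1\}$. In every case $4^{t_a}n_0\le n$. Define
a random vector $\mu$ by
\[
\mu_i:=\frac1{10}\sum_{a=0}^{k-1}2^{-t_a}\,\ind{i\le4^{t_a}n_0}.
\]
It is non-increasing, lies in $[0,1]^n$, and satisfies
$p\|\mu\|_2^2\ge k/100$. Let the columns of $M$ be independent copies of $\mu$,
and let the labels be independent and uniform. Then $M\in\Cwork$ under the
identity ordering, and only column $j$ of $Y$ carries information about
$x^*_j$.

Let $P_\pm$ be the law of this column given $x^*_j=\pm1$, and let $P_0$ be its
law when all biases vanish. Let $\mu'$ be an independent copy of $\mu$. Levels
with different indices $a$ differ by more than $k$, and $k^22^{-k-1}\le1$.
Therefore
\[
p\ip\mu{\mu'}=\frac{pn_0}{100}\sum_{a,b}2^{-|t_a-t'_b|}
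\le\frac1{50}\Big(1+\sum_a2^{-|t_a-t'_a|}\Big).
\]
Given $\mu$, the likelihood ratio with respect to $P_0$ is
$\prod_i(1\pm\mu_iY_i)$. Using $\E2^{-|t_a-t_a'|}\le3/k$ and
$e^{y/50}\le1+y/25$ for $y\in[0,1]$, we find
\[
1+\chi^2(P_\pm\,\|\,P_0)=\E\prod_i(1+p\mu_i\mu_i')
\le e^{1/50}\Big(1+\frac3{25k}\Big)^k\le\frac54 .
\]
Both $P_+$ and $P_-$ are thus within total variation distance $\frac14$ of
$P_0$, and hence within $\frac12$ of each other. Any estimator mislabels each
question with probability at least $\frac14$, so its Bayes risk is at least
$k/(400r)$. \qed

\subsection{Proof of Theorem~\ref{ThmConvex}: The convex estimator}\label{SecPfConvex}

Pairing the inequality $H+E+R\ge0$ with a non-negative matrix $X$ shows that
\begin{equation}\label{EqDual}
\ip HX\ge-\tau\|X\|_*-\delta_\tau(H)\|X\|_\infty\qquad\text{for all }X\ge0 .
\end{equation}
At the true labeling, $H_s(\pi)$ consists of the columns of $D_s$ together with
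zero columns. Also $\delta_\tau(D_s)\le\delta_\tau(D_s-B)$, because $B\ge0$.
The optimality of $\widehat\pi$ therefore gives
\begin{equation}\label{EqOpt}
\sum_{s\ne0}\delta_\tau(H_s(\widehat\pi))\le\eta .
\end{equation}

For $j\in U$, the mass $\theta_j:=1-\widehat\pi_{x^*_j,j}$ on wrong labels is
at least $\frac12$. For $s\ne0$, let $\Omega_s$ be the diagonal matrix with
entry $\widehat\pi_{x^*_j-s,\,j}/\theta_j$ for $j\in U$, and zero otherwise.
These entries lie in $[0,1]$, and $\sum_{s\ne0}X\Omega_s=X$. Let
$X^{(s)}\in\R^{n\times Kd}$ have $X_j/\theta_j$ as column $j$ of block
$x^*_j-s$ for each $j\in U$, and zeros elsewhere. Then
$\|X^{(s)}\|_*\le2\|X\|_*$ and $\|X^{(s)}\|_\infty\le2\|X\|_\infty$.

Column $j$ of block $x^*_j-s$ in $H_s(\widehat\pi)$ equals
$-\widehat\pi_{x^*_j-s,\,j}$ times column $j$ of $D_{-s}$. Hence,
by~\eqref{EqDual},
\[
\ip{D_{-s}}{X\Omega_s}=-\ip{H_s(\widehat\pi)}{X^{(s)}}
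\le2\tau\|X\|_*+2\delta_\tau(H_s(\widehat\pi))\|X\|_\infty .
\]
A second use of~\eqref{EqDual} gives
\[
\ip{B-D_{-s}}{X\Omega_s}\le\tau\|X\|_*+\delta_\tau(D_{-s}-B)\|X\|_\infty .
\]
Add these two bounds, sum over $s\ne0$ and apply~\eqref{EqOpt}. This proves the
first claim. For the second, the operator norm of the non-negative matrix $B_U$
is attained at non-negative unit vectors $u$ and $v$, and we take $X=uv^T$.
\qed

\medskip
If~\eqref{EqSDP} is solved only to additive accuracy $1$, the first claim holds
with $\eta+1$ in place of $\eta$. This suffices for Theorem~\ref{ThmRobust}.

\subsection{Proof of Corollary~\ref{CorFree}}\label{SecPfCor}

We use the following result of Le, Levina and
Vershynin~\cite[Theorem 2.1]{LLV}. Consider a random graph on $N$ vertices with
independent edges, each of probability at most $b/N$, and let $A$ be its
adjacency matrix. With probability at least $1-1/N$, the following holds. If
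the edges at any set of at most $10N/b$ vertices are deleted, and the remaining
graph has adjacency matrix $A'$ and maximum degree $b'$, then
$\op{A'-\E A}\le C(\sqrt b+\sqrt{b'})$.

For $s\in\mathbb Z_K$, form the bipartite graph of the cells $(i,j)$ that
contain the answer $x^*_j+s$. Each of these $K$ graphs meets the hypothesis
with $N=n+d$ and $b=Np\le2pd$. Each $D_s$ is the difference of two of their
biadjacency matrices, and $\E D_s\ge pM$. Any vertex degree satisfies
$\E e^{\deg}\le e^{2b}$. Using $y\le e^{y/2}$, we obtain
\begin{equation}\label{EqDeg}
\P(\deg>8b)\le e^{-6b},\qquad
\E\big[\deg\cdot\ind{\deg>8b}\big]\le e^{-4b}\,\E e^{\deg}\le1 .
\end{equation}
If $pd\ge\log d$, then with probability at least $1-CK/d$ no degree exceeds
$8b$ and the cited bound holds for all $K$ graphs with nothing deleted. On this
event $\op{D_s-\E D_s}\le\tau$ for every $s$. Theorem~\ref{ThmConvex} then
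applies with $B=pM$ and $\eta=0$. \qed

\subsection{Proof of Theorem~\ref{ThmRobust}: Designs and adversaries}\label{SecPfRobust}

We apply Theorem~\ref{ThmConvex} with $B=pM$ in case~(a), and with $B=G\circ M$
in cases~(b) and~(c). In case~(b), $G$ denotes the design after the workers
have been placed.

\paragraph{Step 1: The noise.}
We show that, outside an event of probability $CK/r$,
\begin{equation}\label{EqEta}
\eta\le\eta_0+2K\varepsilon rd,\qquad\text{where }\eta_0\ge0
\text{ and }\E\eta_0\le4Kd .
\end{equation}
Correcting a wrong answer can only increase each $D_s$. Any other edit changes
one entry of each $D_s$ by at most $2$. So it suffices to treat the data before
the adversary acts.

In case~(a), delete from each graph of Section~\ref{SecPfCor} the edges at the
vertices of degree above $8b$. By~\eqref{EqDeg} and Markov's inequality, there
are more than $10N/b$ such vertices with probability at most
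$be^{-6b}\le1/b\le1/r$. The expected number of deleted edges is at most
$N\le2d$ per graph. Outside an event of probability $2K/r$, the cited theorem
gives $D_s=\E D_s+E_s+R_s$, where $\op{E_s}\le\tau$ and $R_s$ records the
deleted edges. We take $\eta_0=\sum_{s\ne0}\|R_s\|_1$.

In cases~(b) and~(c), condition on $G$. The matrix $W=D_s-\E D_s$ has
independent centered entries bounded by $2$. They are supported on $G$, which
has at most $2rd/n$ ones in each row and column. Bandeira and van
Handel~\cite[Theorem 3.1 and Corollary 3.3]{BvH} show that such a matrix
satisfies $\E\op W\le C(\sqrt{rd/n}+\sqrt{\log d})$. Concentration of convex
Lipschitz functions~\cite[Theorem 6.10]{BLM} gives
$\P(\op W>\E\op W+u)\le e^{-cu^2}$. Since $rd/n\ge\log d$, we have
$\op W\le\tau$ with probability at least $1-1/d\ge1-1/r$. As $\E D_s\ge B$, the
bound~\eqref{EqEta} holds with $\eta_0=0$.

\paragraph{Step 2: A test matrix of low rank.}
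Let $n_0=\lceil n/r\rceil$. Cut the ranks into the blocks $(0,n_0]$,
$(n_0,2n_0]$, $(2n_0,4n_0]$, and so on. Sort each column of $M$ by the ordering
of its group, and pad it with zeros beyond rank $n$. Replace each entry by the
last entry of its block, undo the sorting, and call the result $M^\flat$.

Then $0\le M^\flat\le M$. The entries of $M$ in any block after the first are
at most the value of $M^\flat$ on the preceding block, which is at least half
as long. Hence $\|M_j\|_2^2\le n_0+2\|M^\flat_j\|_2^2$. Let $X$ equal $M^\flat$
on the columns $U$ and zero elsewhere. It follows that
\begin{equation}\label{EqLossX}
\Loss(\xh)\le\frac2r+\frac{2\fro X^2}{nd}.
\end{equation}
Within a group, all columns of $X$ and of $X\circ X$ are constant on the same
blocks. Both matrices thus have rank at most $\rho:=g(2+\log_2r)$. Since
$\|X\|_\infty\le1$, both have nuclear norm at most $\sqrt\rho\,\fro X$.

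\paragraph{Step 3: The design.}
We claim that, for some $\zeta\ge0$ with $\E\zeta\le d$,
\begin{equation}\label{EqDesign}
\ip BX\ge\frac p2\fro X^2-\lambda p\sqrt{nd\rho}\,\fro X-\zeta .
\end{equation}
In case~(a), $\ip BX\ge p\fro X^2$. In the other cases,
$\ip BX\ge\ip G{X\circ X}$. In case~(c), the latter quantity is at least
$p\fro X^2-\op{G-p\mathbf 1\mathbf 1^T}\|X\circ X\|_*$, which
gives~\eqref{EqDesign}.

In case~(b), $S_j:=\sum_iG_{ij}(M^\flat_{ij})^2$ is the sum of $r$ numbers in
$[0,1]$ sampled without replacement. Its mean is
$\nu_j:=p\|M^\flat_j\|_2^2$, and its variance is at most $\nu_j$. When
$\nu_j>0$, we have $(\nu_j/2-S_j)_+\le(S_j-\nu_j)^2/(2\nu_j)$. So
$\zeta:=\sum_{j=1}^d(\nu_j/2-S_j)_+$ has mean at most $d/2$,
and~\eqref{EqDesign} holds whatever the set $U$ is.

\paragraph{Step 4: Conclusion.}
Theorem~\ref{ThmConvex} and~\eqref{EqDesign} give
\[
\frac p2\fro X^2\le\big(3K\tau+\lambda p\sqrt{nd}\big)\sqrt\rho\,\fro X+3\eta+\zeta .
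\]
Solving this quadratic inequality and using $\tau^2=C_0^2pd$, we obtain
\[
\frac{\fro X^2}{nd}\le C\rho\Big(\frac{K^2}r+\lambda^2\Big)+C\,\frac{\eta+\zeta}{rd}.
\]
Now insert~\eqref{EqEta} and~\eqref{EqLossX} and take expectations. The
exceptional event of Step~1 adds at most $CK/r$, because the loss is at most
one. \qed

\section{Discussion}\label{SecDisc}

We have shown that the permutation-based model admits the Dawid--Skene rate, up
to a constant, in linear time and for any number of answers per question. We
have also shown that its guarantee follows, up to a factor $\log(2r)$, from a
bound that involves no ordering. Several questions remain.

\begin{itemize}
\item We do not know whether an efficient estimator can be as robust as
in Theorem~\ref{ThmRobust} and also attain the exact rates of
Theorems~\ref{ThmSieve} and~\ref{ThmWork}. We do not claim that the dependence
on $K$ and $g$ is optimal.
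\item The term $\lambda^2$ is necessary for some designs, but it does not
characterize the risk of each design. An efficient estimator that is
near-optimal on every fixed design, under worst-case placement of the workers,
remains to be found.
\item Our bounds do not give error exponents that adapt to the signal, such as
those known for the Dawid--Skene model~\cite{KOS,GLZ}. We have not optimized
the constants or evaluated the estimators empirically.
\end{itemize}

\end{document}
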